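# Context Weight as Weisfeiler–Leman Dimension: What Network-Dependent Kernels Can Distinguish

Claude

*Autonomous unpublished manuscript*

*Le poids du contexte comme dimension de Weisfeiler–Leman*

## Abstract

A network-dependent kernel is a fixed point of an energy that combines descriptors, context (with weight $\alpha$) and entropy (with weight $\beta$). With prescribed marginals, the same energy is the entropic Gromov–Wasserstein cost. We study how much of a network this energy can see at all weights, including those where it is non-convex, and show that $\alpha/\beta$ acts as a Weisfeiler–Leman dimension.

We prove three results. (i) All fixed points and the optimal value are *exactly* invariant under the $k$-dimensional Weisfeiler–Leman test, with $k$ independent of the size of the network. One can take $k=O(1+\alpha/\beta)$ for links of bounded factorization norm, which include shared tags and Euclidean costs in any dimension, and $k=O(1+(\alpha/\beta)^2)$ for arbitrary graphs. (ii) The linear bound is optimal. Below it, the largest energy gap between equivalent networks has order $\alpha/k$. (iii) We characterize the zeros of the debiased cost at every temperature. It is never weaker than color refinement, so it separates generic point clouds and almost all graphs of a given size.

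## Résumé

Nous étudions le pouvoir de discrimination des noyaux dépendant du contexte et du coût de Gromov–Wasserstein entropique, sans hypothèse de convexité. Tous leurs points fixes sont exactement invariants pour le test de Weisfeiler–Leman d'une dimension indépendante de la taille du réseau. Pour des liens de norme de factorisation bornée, cette dimension est de l'ordre de $\alpha/\beta$, ce qui est optimal. Nous caractérisons aussi les zéros du coût débiaisé à toute température.

**Keywords:** Kernel Design, Context-Dependent Similarity, Gromov–Wasserstein, Weisfeiler–Leman Hierarchy.

## 1. Introduction

Sahbi and Audibert (2009) rank the images of a social network with a similarity that is large when two images look alike and their neighbors are similar in turn. Their kernel minimizes an energy with a context weight $\alpha$ and an entropy weight $\beta$. They prove that it is unique and positive definite when $\alpha/\beta$ is small. Their retrieval results improve as $\alpha/\beta$ grows, until their iteration stops converging, and they credit the gain to the network topology captured by the kernel. This raises a basic question: *which topology is captured, and how does the answer depend on $\alpha/\beta$?*

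The question extends beyond retrieval. With fixed marginals, the same energy defines graduated assignment (Gold and Rangarajan, 1996), the entropic Gromov–Wasserstein (GW) cost (Peyré et al., 2016) and the entropic version of fused GW (Vayer et al., 2019). Without entropy, this cost decides graph isomorphism. In practice it is used at a positive temperature, where it is in general still non-convex.

### 1.1 Background and Motivations

The standard scale for the distinguishing power of graph kernels and graph neural networks is the Weisfeiler–Leman (WL) hierarchy (Morris et al., 2023). Its first level is color refinement, and no fixed level decides isomorphism (Cai et al., 1992). Linear programs can be averaged over the classes of color refinement without loss (Grohe et al., 2014). That argument rests on convexity, and it fails when minimizers break symmetry.

Beyond convexity, the closest results we know are approximate. Dahan et al. (2026) show that dimension $O(\eta^{-1}\log n)$ distinguishes $n$-vertex graphs at edit distance at least $\eta n^2$, and they remove the dependence on $n$ for bounded VC dimension. Conditioning on a few variables gives additive approximations to mean-field free energies (Raghavendra and Tan, 2012; Jain et al., 2019). Chen et al. (2022) bound an unregularized GW-type distance from below by a distance based on color refinement.

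On the transport side, the debiased entropic cost separates measures on a common space (Feydy et al., 2019). For its GW analogue, Houry et al. (2026) prove nonnegativity for costs of negative type. They show that separation can fail, and they establish it for Euclidean data at temperatures that are small relative to the covariance spectrum.

### 1.2 Goals and Contributions

We place the non-convex energy in the WL hierarchy with no approximation error.

(i) Every fixed point is constant on the cells obtained by marking a few *landmarks* and refining. The number of landmarks does not depend on the size of the network (Theorem 1). Exact WL invariance follows (Corollary 3).

(ii) The resulting dimension is $\Theta(\alpha/\beta)$ for links of bounded factorization norm, and already for Euclidean point clouds. We also find the order of the error at lower dimensions (Theorem 8).

(iii) We characterize the pairs of networks on which the debiased cost vanishes, for arbitrary links and weights (Theorem 4). On simple graphs, this cost has exactly the power of color refinement if and only if the temperature is at least $1$ (Corollary 5).

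Section 2 gives the upper bounds and the zero set, and Section 3 the lower bounds. Section 4 discusses consequences and limits. Proofs omitted from the text are in the appendix.

## 2. Network-Dependent Similarity

### 2.1 Networks, Landmarks and Cells

A *network* $\mathcal G=(\mathcal X,\psi,(P_\omega)_\omega)$ consists of a finite set $\mathcal X$, Euclidean descriptors $\psi(x)$, and finitely many real link matrices $P_\omega$, not necessarily symmetric. A *graph* has constant descriptors and one symmetric $0/1$ link matrix. It is *simple* if it has no loops.

We write $\mathcal G\equiv_k\mathcal G'$ if the $k$-dimensional WL test does not distinguish the two networks, with descriptors and link values treated as colors. Equivalently, Duplicator wins the following game with $k+1$ pairs of pebbles (Cai et al., 1992; Hella, 1996). In each round Spoiler lifts a pair, Duplicator names a bijection $\mathcal X\to\mathcal X'$, and Spoiler places the pair on a vertex and its image. The pebbles must always define a partial isomorphism.

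Let $V\subset\mathcal X$. Give each vertex of $V$ its own color and run the two-dimensional test, which colors $\mathcal X^2$. We use two standard facts.

**(W1)** The matrices constant on the color classes form a *coherent algebra* $\mathcal A_V$, which grows with $V$. It is closed under products, transposition and entrywise functions. It contains $I$, the all-ones matrix $\mathbf u$, every $P_\omega$, and $e_ve_v^\top$ for $v\in V$. The diagonal classes partition $\mathcal X$ into *cells*, on which $\psi$ is constant.

**(W2)** If $\mathcal G\equiv_k\mathcal G'$ and $|V|\le k-2$, there is a bijection $\tau:\mathcal X\to\mathcal X'$ that preserves descriptors and satisfies
$$\sum_{x'\in C}P_{\omega,x,x'}=\sum_{x'\in C}P'_{\omega,\tau x,\tau x'}$$
for all $x$, $\omega$ and cells $C$, and likewise for the transposes. To obtain it, leave $|V|$ pebbles on $V$ and match the cells using the remaining ones.

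Now let $\mathcal H=(\mathcal Y,\psi,(Q_\omega)_\omega)$ be a second network, and put $\Omega=\mathcal X\times\mathcal Y$. We identify $\mathcal X\times\mathcal Y$ matrices with vectors of $\mathbb R^\Omega$. For a set of *landmarks* $S\subset\Omega$ with projections $V$ and $W$, let $\mathcal A_S=\mathcal A_V\otimes\mathcal A_W$. This is a coherent algebra on $\Omega$. Its cells are products of cells, and each landmark is a cell.

Write $\bar v$ for the average of $v\in\mathbb R^\Omega$ over cells. Averaging is an orthogonal projection that belongs to $\mathcal A_S$. Every $B\in\mathcal A_S$ and its transpose preserve cell-constant vectors, so
$$\overline{Bv}=B\bar v. \tag{1}$$

Let $\mathsf{Av}$ be the orthogonal projection of matrices onto $\mathcal A_S$. It averages entries over color classes. Since $\mathcal A_S$ is closed under products and transposition,
$$\mathsf{Av}(\operatorname{diag}v)=\operatorname{diag}\bar v,\qquad \mathsf{Av}(BMB)=B\,\mathsf{Av}(M)\,B\quad(B\in\mathcal A_S). \tag{2}$$
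It also preserves positive semidefiniteness. Indeed, if $M\succeq0$ and $\Pi\in\mathcal A_S$ projects onto the negative eigenspaces of $\mathsf{Av}(M)$, then $\langle\mathsf{Av}(M),\Pi\rangle=\langle M,\Pi\rangle\ge0$, so $\Pi=0$.

### 2.2 Context-Based Energy

Let $\alpha,\beta>0$ and $D_{x,y}=\|\psi(x)-\psi(y)\|^2$. This also covers unsquared Euclidean distances, which on a finite set are squared distances between other descriptors (Schoenberg, 1938). The energy is
$$E(K)=\operatorname{Tr}(KD^\top)+\beta\operatorname{Tr}(K\log K^\top)-\alpha\sum_\omega\operatorname{Tr}(KQ_\omega K^\top P_\omega^\top),$$
where $\log$ acts entrywise.

The *free problem* minimizes $E$ over $K\ge0$ with $\|K\|_1=1$. For $\mathcal H=\mathcal G$ it is the problem of Sahbi and Audibert (2009). The *balanced problem* also requires both marginals of $K$ to be uniform. We denote the two minima by $E_{\rm f}(\mathcal G,\mathcal H)$ and $E_{\rm b}(\mathcal G,\mathcal H)$.

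Introduce the symmetric matrix
$$T=\frac\alpha\beta\sum_\omega\big(P_\omega\otimes Q_\omega+P_\omega^\top\otimes Q_\omega^\top\big),$$
so that the context term of $E$ is $-\frac\beta2\langle K,TK\rangle$. A *fixed point* is a feasible $K>0$ such that
$$\log K_{x,y}=-D_{x,y}/\beta+(TK)_{x,y}+f(x)+g(y) \tag{3}$$
for some $f,g$, which must be constant in the free problem. Every local minimizer is a fixed point, by Lagrange's rule and the infinite slope of $t\log t$ at $0$.

For balanced $K$, let $\mathrm{KL}(K)$ be its relative entropy with respect to the uniform matrix. Up to additive terms that each depend on one network only, $E(K)$ equals the fused entropic GW objective
$$\langle K,D\rangle+\frac\alpha2\sum_{\omega,x,x',y,y'}(P_{\omega,x,x'}-Q_{\omega,y,y'})^2K_{x,y}K_{x',y'}+\beta\,\mathrm{KL}(K). \tag{4}$$
These terms cancel in the *debiased cost*
$$\mathrm{SGW}(\mathcal G,\mathcal H)=E_{\rm b}(\mathcal G,\mathcal H)-\tfrac12E_{\rm b}(\mathcal G,\mathcal G)-\tfrac12E_{\rm b}(\mathcal H,\mathcal H).$$
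The usual Sinkhorn GW divergence at temperature $\varepsilon$ has $D=0$, $\alpha=2$ and $\beta=\varepsilon$.

### 2.3 Structure of the Solutions

The *factorization norm* $\|B\|_{\rm fac}$ is the least $L$ such that $B_{z,w}=\langle a_z,b_w\rangle$ with all $\|a_z\|^2,\|b_w\|^2\le L$. We measure the strength of the context by
$$\gamma=\max_{z,w}|T_{z,w}|,\qquad\kappa=\|T\|_{\rm fac}\le\frac{2\alpha}\beta\sum_\omega\|P_\omega\|_{\rm fac}\|Q_\omega\|_{\rm fac}.$$

**Theorem 1** *Let $K$ be any fixed point of the free or balanced problem. There is a set $S$ of landmarks such that $K$ is constant on every cell of $\mathcal A_S$ and*
$$|S|\le\min\big\{\kappa,\ 56\gamma^2,\ \lceil4\gamma\log|\Omega|\rceil\big\}. \tag{5}$$
*For two graphs whose neighborhoods have VC dimension at most $d$, one can also take $|S|=O((d+1)\gamma\log(2+\gamma))$.*

For graphs, $\gamma\le2\alpha/\beta$. The factorization norm is bounded in the main applications:

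- It is at most $L$ for the matrix counting shared tags, when each image has at most $L$ tags.
- It is at most $\sqrt b$ for a graph of maximum degree $b$.
- It is at most $4$ for squared Euclidean distances bounded by $1$, in any dimension, and hence for all costs of negative type bounded by $1$. To see this, put the origin at a data point and expand the square.

For nonnegative links, the contraction condition of Sahbi and Audibert implies $\gamma<1$, and the proof shows that no landmark is then needed.

**Proof** See the appendix. ■

The proof replaces convexity by the following identity.

**Lemma 2** *Let $K$ be a fixed point and $S$ any set of landmarks. Put $\delta=K-\bar K$ and $J=\langle\delta,\log K-\log\bar K\rangle$. Then $\bar K$ is feasible, $E(\bar K)\le E(K)+\beta J/2$, and*
$$\langle\delta,T\delta\rangle=\langle K,T\delta\rangle=J\ \ge\ 2\sum_z\frac{\delta_z^2}{K_z+\bar K_z}\ \ge\ \|\delta\|_1^2. \tag{6}$$
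*The first inequality is strict unless $\delta=0$.*

**Proof** See the appendix. ■

It therefore suffices to choose landmarks for which $\langle\delta,T\delta\rangle\le\theta J$ with some $\theta<1$. This forces $\delta=0$, which is why the conclusion is exact.

**Corollary 3** *Let $\mathcal G\equiv_k\mathcal G'$ with $k\ge2$, and let $E_*$ denote $E_{\rm f}$ or $E_{\rm b}$. Let $r$ and $\kappa$ bound the number of landmarks in Theorem 1 and $\|T\|_{\rm fac}$, respectively, for the pairs of networks considered.*

*(a) If $k\ge r+2$, every fixed point for $(\mathcal G,\mathcal H)$ becomes, after reordering its rows, a fixed point for $(\mathcal G',\mathcal H)$ with the same energy. Consequently*
$$E_*(\mathcal G,\mathcal H)=E_*(\mathcal G',\mathcal H),\qquad E_*(\mathcal G,\mathcal G)=E_*(\mathcal G',\mathcal G'),\qquad\mathrm{SGW}(\mathcal G,\mathcal G')=0.$$

*(b) If $k\ge2r+2$, every fixed-point kernel for $(\mathcal G,\mathcal G)$ is, up to one relabeling of the vertices, a fixed-point kernel for $(\mathcal G',\mathcal G')$.*

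*(c) For every $k\ge2$, $\ |E_*(\mathcal G,\mathcal H)-E_*(\mathcal G',\mathcal H)|\le\dfrac{\beta\kappa}{2(k-1)}$.*

By (b), the two networks admit the same rankings, although they need not be isomorphic.

**Proof** See the appendix. ■

### 2.4 Reproducing Kernels and Separation

We now turn to a necessary condition for $\mathrm{SGW}=0$. It comes from gluing three optimal solutions into one Mercer kernel on $\mathcal X\sqcup\mathcal Y$.

Put $\mathbf P_\omega=P_\omega\oplus Q_\omega$. Let $w_a=1/|\mathcal X|$ on $\mathcal X$ and $w_a=1/|\mathcal Y|$ on $\mathcal Y$. A partition of the vertices is *equitable* if, for each class $C$ and type $\omega$, the quantities
$$\psi(a),\qquad\sum_{b\in C}w_b\mathbf P_{\omega,a,b},\qquad\sum_{b\in C}w_b\mathbf P_{\omega,b,a}$$
depend only on the class of $a$. An equitable partition of $\mathcal X\sqcup\mathcal Y$ is *common* if each class contains the same fraction of $\mathcal X$ as of $\mathcal Y$. Simple graphs of equal size have one exactly when $\mathcal G\equiv_1\mathcal H$ (Ramana et al., 1994).

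**Theorem 4** *For all networks and all $\alpha,\beta>0$, we have $\mathrm{SGW}(\mathcal G,\mathcal H)=0$ if and only if there is a common equitable partition such that the balanced problems for $(\mathcal G,\mathcal G)$ and $(\mathcal H,\mathcal H)$ each have a minimizer constant on products of classes. Otherwise $\mathrm{SGW}(\mathcal G,\mathcal H)>0$.*

We use the following facts on entropic transport. Let $h_{a,b}=\langle\phi(a),\phi(b)\rangle$ be a Gram matrix on $\mathcal X\sqcup\mathcal Y$. On each of its blocks, let $\Psi(h)$ be the maximum of $\langle h,K\rangle-\mathrm{KL}(K)$ over balanced $K$. The maximizer is the unique balanced matrix of the form $e^{f(a)+g(b)+h_{a,b}}$, so $\Psi$ depends only on the laws of $\phi$. Theorem 1 of Feydy et al. (2019), applied to the squared Euclidean cost, gives
$$\Psi_{\mathcal{XX}}(h)+\Psi_{\mathcal{YY}}(h)-2\Psi_{\mathcal{XY}}(h)\ge0, \tag{7}$$
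with equality only if $\phi$ has the same law on $\mathcal X$ and on $\mathcal Y$.

**Proof** Let $\Gamma$ be the Gram matrix of $\sqrt{2/\beta}\,\psi$. On each block, put
$$F(K)=\langle\Gamma,K\rangle+\tfrac12\langle K,TK\rangle-\mathrm{KL}(K).$$
Then $2\,\mathrm{SGW}/\beta=\max F_{\mathcal{XX}}+\max F_{\mathcal{YY}}-2\max F_{\mathcal{XY}}$. Fix a maximizer $K$ of $F_{\mathcal{XY}}$.

*Completion to a kernel.* For symmetric balanced matrices $K_{\mathcal X}$ and $K_{\mathcal Y}$, set
$$\mathbf K_\pm=\begin{pmatrix}K_{\mathcal X}&\pm K\\\pm K^\top&K_{\mathcal Y}\end{pmatrix},\qquad\eta=2\mathrm{KL}(K)-\mathrm{KL}(K_{\mathcal X})-\mathrm{KL}(K_{\mathcal Y}).$$
By (7), for each $h\succeq0$ some pair $(K_{\mathcal X},K_{\mathcal Y})$ satisfies $\langle h,\mathbf K_-\rangle+\eta\ge0$. This expression is affine in $h$. It is continuous and concave in the pair, which ranges over a compact convex set. By the minimax theorem (Sion, 1958), a single pair works for all $h\succeq0$.

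Taking $h=0$ gives $\eta\ge0$. Scaling $h$ gives $\mathbf K_-\succeq0$, and hence $\mathbf K_+\succeq0$. As in Proposition 3 of Sahbi and Audibert (2009), the matrix
$$\mathbf C=\frac\alpha\beta\sum_\omega\big(\mathbf P_\omega\mathbf K_+\mathbf P_\omega^\top+\mathbf P_\omega^\top\mathbf K_+\mathbf P_\omega\big)$$
is then positive semidefinite. Its blocks are $TK_{\mathcal X}$, $TK$ and $TK_{\mathcal Y}$, so
$$F(K_{\mathcal X})+F(K_{\mathcal Y})-2F(K)=\langle\Gamma,\mathbf K_-\rangle+\tfrac12\langle\mathbf C,\mathbf K_-\rangle+\eta. \tag{8}$$
All three terms on the right are nonnegative, so $\mathrm{SGW}\ge0$.

*The case of equality.* Suppose $\mathrm{SGW}=0$. Then these three terms vanish, and $K_{\mathcal X},K_{\mathcal Y}$ are maximizers. By (3), the matrices $K_{\mathcal X},K,K_{\mathcal Y}$ attain the three values $\Psi(h)$ for $h=\Gamma+\mathbf C$. The left side of (7) therefore equals $\langle h,\mathbf K_-\rangle+\eta=0$.

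Thus a feature map $\phi$ of $h$ has the same law $\lambda$ on both networks. Partition $\mathcal X\sqcup\mathcal Y$ by the values of $\phi$. The optimal coupling of $\lambda$ with itself has density
$$q(s,t)=e^{f(s)+f(t)+\langle s,t\rangle}$$
with respect to $\lambda\otimes\lambda$. This is a rescaled Gaussian kernel on distinct points, so $q$ is strictly positive definite. By uniqueness, $(\mathbf K_+)_{a,b}=w_aw_b\,q(\phi(a),\phi(b))$.

If $\phi(a)=\phi(b)$, then $v=e_a-e_b$ satisfies $v^\top hv=0$. Every positive semidefinite summand of $h$ therefore vanishes on $v$. The summand $\Gamma$ gives $\psi(a)=\psi(b)$. Since $q\succ0$, the summand $\mathbf P_\omega\mathbf K_+\mathbf P_\omega^\top$ gives
$$\sum_{c\in C}w_c(\mathbf P_{\omega,a,c}-\mathbf P_{\omega,b,c})=0$$
for every class $C$, and likewise for the transposes. So the partition is common and equitable, and $K_{\mathcal X},K_{\mathcal Y}$ are constant on products of its classes.

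*Converse.* Take a common equitable partition and a function $q$ on pairs of classes. The matrix $w_aw_b\,q([a],[b])$ is balanced on all three blocks or on none, and $F$ takes the same value on each. Under the hypothesis, this gives $\max F_{\mathcal{XX}}=\max F_{\mathcal{YY}}\le\max F_{\mathcal{XY}}$. Hence $\mathrm{SGW}\le0$. ■

**Corollary 5** *Let $|\mathcal X|=|\mathcal Y|$.*

*(a) Suppose the only equitable partition of $\mathcal G$ is the partition into singletons. Then, for all $\alpha,\beta>0$, $\mathrm{SGW}(\mathcal G,\mathcal H)=0$ if and only if the networks are isomorphic.*

*(b) On simple graphs, the Sinkhorn GW divergence at any temperature $\varepsilon$ vanishes only if $\mathcal G\equiv_1\mathcal H$. The converse holds for all simple graphs if and only if $\varepsilon\ge1$.*

Part (a) applies to almost all graphs (Babai et al., 1980). It also applies to generic clouds of at least three points with squared distances as links, because their row sums are distinct.

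**Proof** See the appendix. ■

## 3. Benchmarking Against the Hierarchy

### 3.1 Networks and Settings

Our test networks come from systems of parity equations that are locally consistent but far from satisfiable. The construction follows Feige et al. (1996), Schoenebeck (2008) and Atserias and Dawar (2019).

**Lemma 6** *There are absolute constants $C,b$ with the following property. For every $k\ge2$, there are $2\le m\le Ck$ and two simple graphs with adjacency matrices $A,A'$, each partitioned into $m$ numbered cliques of size four, called groups, such that:*

1. *all degrees are at most $b$, and the degree of a vertex depends only on its group number and is the same in both graphs;*
2. *$A$ has an independent set of size $m$, and $A'$ has none larger than $2m/3$;*
3. *the graphs are $\equiv_k$-equivalent, even when vertices are colored by group number.*

**Proof** See the appendix. ■

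Let $\mathcal G,\mathcal G'$ be the complementary graphs, with $P=\mathbf u-I-A$ and $P'=\mathbf u-I-A'$. Their factorization norms are at most $L_0=2+\sqrt b$. Let $p_0$ be the uniform law on an $m$-clique of $\mathcal G$.

For a simple graph with clique number $s$, the maximum of $p^\top Pp$ over probability vectors is $1-1/s$ (Motzkin and Straus, 1965). Hence
$$p_0^\top Pp_0=1-\frac1m,\qquad p^\top P'p\le1-\frac3{2m}\quad\text{for every probability vector }p. \tag{9}$$

### 3.2 Energy Gaps

**Proposition 7** *There is an absolute constant $c_1>0$ such that each of the following is at least $c_1\alpha/m-3\beta$.*

*(a) $E_*(\mathcal G',\mathcal H)-E_*(\mathcal G,\mathcal H)$, in both problems, where $\mathcal H$ has four vertices and one loop.*

*(b) $E_{\rm f}(\mathcal G',\mathcal G')-E_{\rm f}(\mathcal G,\mathcal G)$ and $\mathrm{SGW}(\mathcal G,\mathcal G')$, when each group receives its own descriptor and these are far enough apart.*

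*(c) $E_{\rm b}(\mathcal Z',\mathcal H_0)-E_{\rm b}(\mathcal Z,\mathcal H_0)$, for some Euclidean clouds $\mathcal Z\equiv_k\mathcal Z'$ and $\mathcal H_0$ of diameter at most $1$, with squared distances as links.*

**Proof** (a) Let $y_0$ carry the loop. In the free problem for $\mathcal G$, put $p_0$ in column $y_0$. Every feasible matrix has entropy at most $\log16m$, so (9) gives a gap of at least $\alpha/(2m)-\beta\log16$.

In the balanced problem, column $y_0$ is $p/4$, where $p$ can be any probability vector with entries at most $1/m$. The context term is $-\alpha\,p^\top Pp/16$, and the entropy lies in $[\log4m,\log16m]$. The gap is at least $\alpha/(32m)-\beta\log4$.

(b) Choose the descriptors so that $\sum e^{-D_{x,y}/\beta}\le17m$. Then every feasible $K$ satisfies
$$\langle K,D\rangle+\beta\langle K,\log K\rangle\ge-\beta\log17m.$$
For $(\mathcal G',\mathcal G')$, the context term is at least $-\alpha\,p^\top P'p$, where $p$ is the row marginal. For $(\mathcal G,\mathcal G)$, take $K=\operatorname{diag}p_0$. The first gap is therefore at least $\alpha/(2m)-\beta\log17$.

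For the second gap we use the form (4). The identity coupling shows that both self-costs are at most $\beta\log4m$. Now take a balanced $K$ for $(\mathcal G,\mathcal G')$. The clique carries mass $1/4$, and we let $p$ be the law of $y$ given that $x$ lies in it. Keep only the terms of (4) with $x,x'$ in the clique, and use $(s-t)^2\ge s-t$ for $s,t\in\{0,1\}$. The quadratic sum is at least
$$\tfrac1{16}\big(p_0^\top Pp_0-p^\top P'p\big)\ge\frac1{32m}.$$
The other two terms of (4) total at least $\beta\log(16m/17)$. Hence $\mathrm{SGW}\ge\alpha/(64m)-\beta\log(17/4)$.

(c) Raise the edge weights uniformly inside each group until all row sums of $A$ and $A'$ equal $b$. These weights depend only on the group, so equivalence is preserved. The matrix $I-A/b$ is now the Gram matrix of unit vectors. Halving these vectors gives a cloud $\mathcal Z$ with squared distances $\frac12(\mathbf u-I+A/b)$. Define $\mathcal Z'$ from $A'$ in the same way. Let $\mathcal H_0$ consist of a point $y_0$ at distance $1$ from three coincident points.

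With $p$ as in (a), the context term is $-\frac\alpha{16}p^\top(I-A/b)p$ plus a constant that is the same for both clouds. For $A$, the quadratic form equals $1/m$ at $p_0$. For $A'$, it is convex, so it is maximized by a uniform law on $m$ vertices. Any $m$ vertices span at least $m/3$ edges of $A'$, so the form is at most $1/m-2/(3bm)$. The gap is at least $\alpha/(24bm)-\beta\log4$. ■

**Theorem 8** *Consider either the networks with one link matrix of factorization norm at most $L$, where $L\ge L_0$, or the Euclidean clouds of diameter at most $1$ in any dimension, with $L=4$. Let $\Delta_k$ be the supremum of $|E_{\rm b}(\mathcal G,\mathcal H)-E_{\rm b}(\mathcal G',\mathcal H)|$ over all $\mathcal G\equiv_k\mathcal G'$ and $\mathcal H$ in the class. For an absolute constant $c>0$,*
$$\frac{c\,\alpha}k\le\Delta_k\le\frac{L^2\alpha}{k-1}\quad\text{if }2\le k\le c\,\frac\alpha\beta,\qquad\qquad\Delta_k=0\quad\text{if }k\ge2L^2\frac\alpha\beta+2.$$
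*For the first class, the same holds for the free problem.*

**Proof** Apply Corollary 3 with $r=\kappa=2L^2\alpha/\beta$, and Proposition 7 with $m\le Ck$. ■

By Proposition 7(b), order $\alpha/\beta$ is also necessary for the original single-network energy and for the debiased cost.

## 4. Discussion

**Relation to the fixed-point iteration.** The iteration of Sahbi and Audibert starts from $K^{(0)}\propto\exp(-D/\beta)$, so all its iterates are constant on the cells of $\mathcal A_\emptyset$. On the network $\mathcal G$ of Proposition 7(b), each iterate transfers by (W2) to a feasible matrix for $\mathcal G'$ with the same energy. When the gap is positive, the iteration therefore cannot approach a global minimizer. The additional power of a large context weight lies in solutions that break symmetry.

**Relation to graph matching.** Corollary 3 covers every fixed point, so its limitation applies whatever the solver or initialization. At any fixed temperature, the Sinkhorn GW divergence vanishes on some non-isomorphic graphs, even under exact global optimization. At the other end, letting $\beta\to0$ in Theorem 8 shows that $\equiv_k$ determines unregularized GW costs up to $\Theta(1/k)$ in the worst case on these classes.

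**Limits.** For arbitrary graphs of arbitrary size, we only locate the dimension between the orders $\alpha/\beta$ and $(\alpha/\beta)^2$. By (5), an example of quadratic order would need exponentially many vertices in $\alpha/\beta$. Also, the landmarks depend on the fixed point, so Theorem 1 is a structural result and not a fast algorithm.

## 5. Conclusion

The ratio of context to entropy determines how much topology a network-dependent energy can use. The debiased cost always sees at least what color refinement sees, and the energy never sees more than a WL level fixed by that ratio. For links of bounded factorization norm and for Euclidean data, this level is linear in the ratio. Whether it is linear for all graphs remains open.

## Appendix

**Proof of Lemma 2.** Cells are products, so averaging preserves total mass and uniform marginals. Thus $\bar K$ is feasible, and $\delta$ is orthogonal to the term $f(x)+g(y)$ in (3). It is also orthogonal to the cell-constant vectors $D$, $\log\bar K$ and $T\bar K$. Pairing (3) with $\delta$ gives the equalities in (6).

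The inequalities follow from $(s-t)\log(s/t)>2(s-t)^2/(s+t)$ for $s\ne t$, and from Cauchy–Schwarz. Finally, $\langle K,TK\rangle=\langle\bar K,T\bar K\rangle+J$, so
$$E(\bar K)-E(K)=\beta\big(J/2-\mathrm{KL}(K\|\bar K)\big)\le\beta J/2.\qquad■$$

The next lemma is a column selection bound. Its proof adapts the barrier method of Batson et al. (2012).

**Lemma 9** *Let $\Sigma=\sum_zK_z\phi_z\phi_z^\top$ with $K\ge0$ and $\operatorname{Tr}\Sigma<t$. For every integer $s\ge0$, there is a set $S$ of at most $s$ indices such that $v^\top\Sigma v\le\frac t{s+1}\|v\|^2$ whenever $v\perp\phi_z$ for all $z\in S$.*

**Proof** After $j$ choices, let $V$ be the orthogonal complement of the chosen vectors, and let $\sigma_i$ be the eigenvalues of the compression $\Sigma_V$. We maintain
$$j\sigma_i<t,\qquad\sum_ix_i<t,\qquad\text{where }x_i=\frac{\sigma_i}{1-j\sigma_i/t}.$$
This holds for $j=0$. Since $x_i<t$, it implies $(j+1)\sigma_i<t$, which is the claim at $j=s$. If $\Sigma_V=0$, we stop.

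Otherwise let $N=(I-(j+1)\Sigma_V/t)^{-1}\succ0$ on $V$, and let $y_i$ be the eigenvalues of $\Sigma_VN$. Then $y_i-x_i=x_iy_i/t$. Let $a_z$ be the projection of $\phi_z$ on $V$.

Choosing $z$ with $a_z\ne0$ replaces $V$ by $V\cap a_z^\perp$. The inverse on this subspace, extended by zero, is
$$N-\frac{Na_za_z^\top N}{a_z^\top Na_z}.$$
The new value of the sum in the invariant is therefore
$$\sum_iy_i-\frac{a_z^\top N\Sigma_VNa_z}{a_z^\top Na_z}.$$
Summed against $K_z$, the numerator gives $\sum y_i^2$ and the denominator gives $\sum y_i$. So some $z$ makes the ratio at least $\sum y_i^2/\sum y_i$.

Since $x_i=y_i/(1+y_i/t)$,
$$\sum y_i^2\sum x_i-\sum x_iy_i\sum y_i=\sum_{i<l}(y_i-y_l)(y_ix_l-y_lx_i)\ge0.$$
The ratio is thus at least $\sum x_iy_i/t=\sum(y_i-x_i)$, and the sum does not increase. Compression preserves the bound $(j+1)\sigma_i<t$, so the invariant holds at step $j+1$. ■

**Proof of Theorem 1.** If $\gamma\le1$, then $\langle\delta,T\delta\rangle\le\|\delta\|_1^2$, and (6) gives $\delta=0$ with $S=\emptyset$. Assume from now on that $\gamma>1$.

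*The bound $\kappa$.* Write $T_{z,w}=\langle a_z,b_w\rangle$ with squared norms at most $\kappa$. Since $T$ is symmetric, it is the Gram matrix of the vectors $(a_z+b_z)/2$ minus that of the vectors $(a_z-b_z)/2$. Project the first Gram matrix onto $\mathcal A_\emptyset$. This gives $M\in\mathcal A_\emptyset$ with
$$M\succeq0,\qquad M\succeq T,\qquad M_{z,z}\le\kappa.$$

Write $M_{z,w}=\langle\phi_z,\phi_w\rangle$. For $t>\kappa$ and an integer $s\ge0$, take $S$ from Lemma 9 and put $\theta=t/(s+1)$. Let $R$ be the Gram matrix of the projections of the $\phi_z$ onto the orthogonal complement of $\{\phi_w:w\in S\}$. If $I_S$ is the coordinate projector, then
$$R=M-M(I_SMI_S)^+M.$$
The pseudo-inverse of a symmetric matrix is a polynomial in that matrix, so $R\in\mathcal A_S$. By (1), $M\delta$ has zero cell averages, so it vanishes on $S$. Hence
$$J=\langle\delta,T\delta\rangle\le\langle\delta,M\delta\rangle=\langle\delta,R\delta\rangle. \tag{10}$$

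Lemma 9 gives $R\operatorname{diag}(K)R\preceq\theta R$. Applying $\mathsf{Av}$ and (2) gives $R\operatorname{diag}(\bar K)R\preceq\theta R$ as well. By Cauchy–Schwarz and (6),
$$\langle\delta,R\delta\rangle^2\le\sum_z\frac{\delta_z^2}{K_z+\bar K_z}\ \sum_z(K_z+\bar K_z)(R\delta)_z^2\le\theta J\,\langle\delta,R\delta\rangle.$$
With (10), this gives $J\le\theta J$. Choose $s=\lfloor\kappa\rfloor$ and $\kappa<t<s+1$. Then $\theta<1$, so $\delta=0$.

For later use, we record a bound valid for every $s$. By (1), $\langle\delta,R\delta\rangle\le\langle K,RK\rangle$. By Jensen's inequality,
$$\langle K,RK\rangle^2\le\sum_zK_z(RK)_z^2\le\theta\langle K,RK\rangle.$$
Therefore
$$J\le t/(s+1). \tag{11}$$

*The bound $56\gamma^2$.* We first choose landmarks greedily. Let $K_j$ be the average of $K$ after $j$ choices, and put
$$u_j=\|T(K-K_j)\|_\infty,\qquad I_j=\mathrm{KL}(K\|K_j).$$
Since $J$ is the symmetrized relative entropy, (6) gives $I_j\le u_j$.

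While $u_j>1/4$, add a landmark $z$ at which $u_j$ is attained. Row $z$ of $T$ becomes cell-constant, so $(TK_{j+1})_z=(TK)_z$. Hence $u_j\le\gamma\|K_{j+1}-K_j\|_1$. The partitions are nested, so Pinsker's inequality gives
$$I_j-I_{j+1}=\mathrm{KL}(K_{j+1}\|K_j)\ge\frac{u_j^2}{2\gamma^2}\ge\frac{\max(I_j,1/4)^2}{2\gamma^2}.$$
Each step raises $1/I_j$ by at least $1/(2\gamma^2)$, so fewer than $2\gamma^2+1$ steps start with $I_j>1$. At most $32\gamma^2$ further steps follow. Let $\rho$ be the final average, so that $\|T(K-\rho)\|_\infty\le1/4$.

In (3), the term $-D/\beta+TK$ now varies by at most $1/2$ on each cell. In the balanced problem, equality of the row sums forces $f$ to vary by at most $1/2$ on each cell of $\mathcal X$, and likewise for $g$. In both problems, $\log K$ therefore varies by at most $3/2$ on each cell. Thus $K\le e^{3/2}\rho$.

The matrix $B=\operatorname{diag}(\sqrt\rho)\,T\operatorname{diag}(\sqrt\rho)$ lies in the current algebra and has Frobenius norm at most $\gamma$. Let $\Pi$ be its spectral projector for the eigenvalues at least $e^{-3/2}$. This projector also lies in the algebra, and its rank is at most $e^3\gamma^2$. Add $\operatorname{rank}\Pi$ landmarks $z$ such that the vectors $\Pi e_z$ span its range. All vectors of that range are now cell-constant.

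For the new partition, $v=\delta/\sqrt\rho$ has zero cell averages, so $\Pi v=0$. Also $\bar K\le e^{3/2}\rho$. If $v\ne0$, then (6) gives the contradiction
$$e^{-3/2}\|v\|^2\le J=\langle v,Bv\rangle<e^{-3/2}\|v\|^2.$$
We have used at most $(34+e^3)\gamma^2+1\le56\gamma^2$ landmarks.

*The remaining bounds.* As in Dahan et al. (2026), we mark a set that meets all large row differences. Consider the sets
$$U_{z,z'}=\{w:T_{z,w}\ne T_{z',w}\},$$
and choose $S$ to meet each of them whose $K$-mass is at least $1/(2\gamma)$. By a union bound, $\lceil4\gamma\log|\Omega|\rceil$ independent samples from $K$ achieve this with positive probability.

For graphs of VC dimension at most $d$, each $U_{z,z'}$ is a fixed Boolean combination of four neighborhoods. These sets then have VC dimension $O(d+1)$. A family of VC dimension $d'\ge1$ has, for $\eta\le1/2$, a set of $O(d'\eta^{-1}\log\eta^{-1})$ points meeting all its members of mass at least $\eta$ (Haussler and Welzl, 1987). This gives the stated size.

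Suppose $z$ and $z'$ share a cell of $\mathcal A_S$. Their rows in $T$ agree on $S$, so $U_{z,z'}$ has $K$-mass less than $1/(2\gamma)$. Let $N$ be the matrix of $v\mapsto T(v-\bar v)$. It is symmetric and lies in $\mathcal A_S$. Its entry $N_{z,w}$ is the average of $T_{z,w}-T_{z',w}$ over $z'$ in the cell of $z$.

Writing $|N|$ for the entrywise absolute value, we get $\theta:=\max_z(|N|K)_z<1$. Since $|N|\in\mathcal A_S$, (1) also gives $|N|\bar K\le\theta$ entrywise. With $\sigma=K+\bar K$, the arithmetic–geometric mean inequality yields
$$J=\langle\delta,N\delta\rangle\le\sum_z\frac{\delta_z^2}{\sigma_z}\sum_w|N_{z,w}|\sigma_w\le\theta J.$$
Hence $\delta=0$. ■

**Proof of Corollary 3.** (a) Take $S$ from Theorem 1, and $\tau$ from (W2) for the projection of $S$ on $\mathcal X$. Put $K'_{\tau x,y}=K_{x,y}$. The columns of $K$ are constant on cells, so $(P'_\omega K')_{\tau x,y}=(P_\omega K)_{x,y}$, and likewise for the transposes. Feasibility, equation (3) and the energy are therefore preserved.

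Applying this to minimizers in both directions gives the first equality. The choices $\mathcal H=\mathcal G$ and $\mathcal H=\mathcal G'$ give the other two.

(b) Apply (W2) to the union of the two projections of $S$, and relabel rows and columns by the same $\tau$.

(c) Let $K$ be a minimizer and take $s=k-2$ in (11). By Lemma 2, $E(\bar K)\le E(K)+\beta t/(2(k-1))$. Transfer $\bar K$ as in (a), let $t$ decrease to $\kappa$, and exchange the two networks. ■

**Proof of Corollary 5.** (a) A common equitable partition restricts to singletons on $\mathcal X$. Each class then contains one vertex of each network, and equitability says that this pairing is an isomorphism. The converse is immediate.

(b) The first claim follows from Theorem 4.

Let $\varepsilon\ge1$. The proof of Lemma 2 applies unchanged to averaging over products of classes of equitable partitions. In a balanced problem, $\delta$ has zero row and column sums, so
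$$\langle\delta,T\delta\rangle=\frac4\varepsilon\Big\langle\delta,\big((P-\tfrac12\mathbf u)\otimes(Q-\tfrac12\mathbf u)\big)\delta\Big\rangle\le\frac{\|\delta\|_1^2}\varepsilon.$$
By (6), $\delta=0$. Every common equitable partition therefore satisfies the condition of Theorem 4.

Now let $\varepsilon<1$. Take $\mathcal G=K_{3,3}$ and let $\mathcal H$ be the triangular prism. Both are cubic on six vertices, so $\mathcal G\equiv_1\mathcal H$. Write $P=\frac12(\mathbf u-ss^\top)$ with $s\in\{\pm1\}^6$. For $(\mathcal G,\mathcal G)$,
$$F(K)=\frac{1+(s^\top Ks)^2}{2\varepsilon}-\mathrm{KL}(K).$$
The matrix $(\mathbf u+t\,ss^\top)/36$ has $s^\top Ks=t$ and $\mathrm{KL}=t^2/2+O(t^4)$. Hence $\max F>1/(2\varepsilon)$, and every maximizer has $s^\top Ks\ne0$.

If $\mathrm{SGW}$ vanished, the average of $s$ over the classes of Theorem 4 would thus be nonzero. It would be a class-constant eigenvector of $P$ with eigenvalue $-3$, and it would transfer to $\mathcal H$. But a connected cubic graph that is not bipartite has no eigenvalue $-3$. ■

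**Proof of Lemma 6.** *The equations.* Draw $20n$ independent equations over $\mathbb F_2$ in $n$ variables. Each has three distinct uniformly chosen variables and a uniform right-hand side. By Hoeffding's inequality, the probability that some assignment satisfies more than $13n$ of them is at most $2^ne^{-0.9n}=o(1)$.

Put $t=\lfloor7s/4\rfloor$. The probability that some $s$ equations involve at most $t$ variables is at most
$$\binom{20n}s\binom nt(t/n)^{3s}\le\big(C_1(s/n)^{1/4}\big)^s$$
for an absolute constant $C_1$. For a small absolute $c_0>0$, the sum over $1\le s\le c_0n$ is $o(1)$. Outside this event, any $s$ equations with $1\le s\le c_0n$ contain more than $s/2$ variables that occur exactly once.

Each equation shares a variable with at most $180$ others in expectation. Delete those that meet more than $36000$ others. By Markov's inequality, at most one percent are deleted with probability at least $1/2$. For all large $n$, we thus obtain a system of $m\in[19.8n,20n]$ equations with bounded overlaps and the expansion above, of which at most $2m/3$ hold simultaneously. Choose $n=O(k)$ large enough that $3(k+1)\le c_0n/4$.

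*The graphs.* The vertices of $A'$ are the pairs $(e,a)$, where $a$ is one of the four assignments to the variables of equation $e$ that satisfy it. Two vertices are adjacent when they disagree on a shared variable. Define $A$ in the same way with all right-hand sides set to zero. The groups are the equations.

Independent sets are consistent partial assignments, which gives property 2. By expansion, two distinct equations share $j\le2$ variables. A vertex of one is then adjacent to exactly $4-2^{2-j}$ vertices of the other, which gives property 1.

*The game.* For a set $V$ of at most $c_0n/4$ variables, let $\mathcal L(V)$ consist of the sums of at most $c_0n/2$ equations whose left-hand side, after cancellation, is supported in $V$. The sum of two members is a sum of $s\le c_0n$ equations. Expansion gives $s\le2|V|\le c_0n/2$, so $\mathcal L(V)$ is a vector space. Expansion also shows that it does not contain $0=1$.

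Call an assignment on $V$ *good* if it satisfies $\mathcal L(V)$. Restrictions of good assignments are good. A good assignment on $V$ also extends to a good one on any $V'\supset V$ within the size bound. Indeed, it defines a linear form on $\mathbb F_2^V$, while the right-hand sides define a linear form on the left-hand sides of $\mathcal L(V')$. These two forms agree on the intersection of their domains, so they have a common extension.

Duplicator maintains a good assignment $\sigma$ on the variables of the pebbled equations, with pebbles pairing $(e,a)$ and $(e,a+\sigma|_e)$. When a pair is lifted, she restricts $\sigma$. For each equation $e$, she then chooses a good extension $\sigma_e$ to its variables, and she names the bijection
$$(e,a)\mapsto(e,a+\sigma_e|_e).$$
After Spoiler's move, all pebbled vertices are shifted by one good assignment. Equality, adjacency and group numbers are therefore preserved, which proves property 3. ■
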